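# The number of subproblems in Clark's algorithm for the restricted least squares problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clark's algorithm solves a least squares problem in $n$ non-negative variables through a sequence of unrestricted subproblems. It is known to need at most $2n$ of them if no feasible solution found violates more than one Kuhn–Tucker condition. This paper allows any number $k$ of violations, for data of full column rank. Every selection rule then needs at most $2\sum_{j=1}^k\binom nj$ subproblems, and for each fixed $k$ Clark's own rules attain this bound asymptotically. A new randomized rule needs at most $n+2(100n)^{8\sqrt k}$ subproblems in expectation, provided the limit $k$ holds at every feasible solution reachable from the first. With no assumption on violations, Clark's own rules need at most $8\kappa n$ subproblems, where $\kappa$ is the condition number of the normal equations.

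## 1. Introduction

**1.1. The problem.** Let $X$ be an $m\times n$ matrix of rank $n$ and let $y\in R^m$. The restricted least squares problem is

$$\text{Minimize } L(\lambda)=\|y-X\lambda\|^2,\qquad\text{subject to }\lambda\ge 0. \tag{P}$$

Clark [4] developed the branch and bound method of Armstrong and Frome [2] into an iterative algorithm for P, closely related to that of Lawson and Hanson [12]. His complexity theorem [4, Theorem 4] bounds the number $N$ of subproblems by $2n$. It assumes that each non-optimal feasible solution found fails the Kuhn–Tucker test in only one variable.

Without some assumption, such methods can be slow. De Loera, Haddock and Rademacher [6] gave an exponential example for Wolfe's method, and Disser and Mosis [7] gave one for the Lawson–Hanson algorithm. Fujishige, Kitahara and Végh [8] bounded the work of the latter by a polynomial in the dimensions, the norm of the matrix and a circuit imbalance measure. For a different pivoting method, Chen and Xia [3] obtained the linear bound $2^{1+4r/(1-r)^2}n$ on complementarity problems whose Cayley transform has infinity norm at most $r<1$. The randomized methods of Kalai [11], Matoušek, Sharir and Welzl [13], Gärtner [9] and Hansen and Zwick [10] have subexponential bounds. None of these bounds depends on the number of violated conditions.

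Here Clark's theorem is extended from one violated condition to $k$. The remainder of Section 1 fixes notation, and Section 2 describes the algorithm and a new selection rule. Section 3 proves three bounds:

(i) $N\le2\sum_{j=1}^k\binom nj$ for every rule, if at most $k$ conditions fail at each feasible solution found. The case $k=1$ is Clark's theorem.

(ii) $N\le 8\kappa_k n$ for Clark's rules under the same assumption, where $\kappa_k$ is at most the condition number of $X^{\mathrm T}X$. For $k=n$ the assumption is empty.

(iii) $EN\le n+2(100n)^{8\sqrt k}$ for the new rule, if at most $k$ conditions fail at each feasible solution reachable from the first.

Section 4 shows that, for each fixed $k$, Clark's rules attain (i) up to a factor $1-o(1)$. Other objective functions are considered in Section 5, and Section 6 concludes. Arithmetic is exact throughout.

**1.2. Notation.** The following symbols are used.

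$P^J$ is the problem of minimizing $L$ subject only to $\lambda_j=0$ for $j\in J$. Its solution is $\lambda^J$.

A *feasible node* is a vector $\lambda^J$ which is non-negative. The solution of P is the feasible node $\lambda^*$.

At a feasible node $\lambda$, put $u=\nabla L(\lambda)$, $Z(\lambda)=\{j\mid\lambda_j=0\}$ and $V(\lambda)=\{j\mid u_j<0\}$. The members of $V(\lambda)$ are the *violators*. Since $u$ vanishes outside $Z(\lambda)$, we have $V(\lambda)\subseteq Z(\lambda)$ and $u^{\mathrm T}\lambda=0$.

$L_K$ is the least value of $L$ subject to $\lambda\ge0$ and $\lambda_j=0$ for $j\in K$.

$X_j$ is column $j$ of $X$, $K+a$ means $K\cup\{a\}$, and $B(n,k)=\sum_{j=1}^k\binom nj$ for $1\le k\le n$.

$N$ is the number of subproblems solved, and $F$ is the number of feasible nodes visited.

## 2. The algorithm and the new rule

**2.1. Clark's algorithm.** In this notation the algorithm of [4] is as follows.

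1. Put $J=\emptyset$ and solve $P^J$.
2. While $\lambda^J$ has a negative component, add the index of one such component to $J$ and solve $P^J$.
3. Put $\lambda=\lambda^J$. Stop if $V(\lambda)$ is empty.
4. Choose a violator $a$ to be *released*. Put $J=Z(\lambda)\setminus\{a\}$ and $\mu=\lambda$, and solve $P^J$.
5. While $\lambda^J$ has a negative component, advance $\mu$ towards $\lambda^J$ as far as $\mu\ge0$ allows, add a blocking index to $J$, and solve $P^J$. Then return to 3.

*Clark's rules* choose the most negative component in step 2 and the most negative $u_a$ in step 4. Ties are broken by least index. One execution of steps 4 and 5 will be called a *move*. Its outcome depends only on $\lambda$ and $a$.

**2.2. The effect of a move.** Clark proved that a move lowers $L$. A quantitative form of this will be needed.

**Lemma 1.** *If releasing $a$ at $\lambda$ leads to the feasible node $\lambda'$, then $Z(\lambda')\supseteq Z(\lambda)\setminus\{a\}$ and*

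$$L(\lambda)-L(\lambda')\ge \frac{u_a^2}{4\|X_a\|^2}.$$

**Proof.** The inclusion holds because step 5 only enlarges $J$.

At the start of the move, $\mu$ vanishes on $J$, its gradient vanishes outside $J+a$, and $g=\partial_aL(\mu)$ is negative, with $a\notin J$. Suppose this is so at some stage, and put $\delta=\lambda^J-\mu$. The gradient at $\lambda^J$ vanishes outside $J$, so

$$-g=2X_a^{\mathrm T}X\delta,\qquad -g\delta_a=2\|X\delta\|^2.$$

Hence $\|X\delta\|^2\ge g^2/(4\|X_a\|^2)$ and $\delta_a>0$. In particular $a$ does not block.

Replacing $\mu$ by $\mu+t\delta$, with $0\le t\le1$, changes $g$ to $g'=(1-t)g$ and lowers $L$ by

$$(2t-t^2)\|X\delta\|^2\ge\frac{g^2-g'^2}{4\|X_a\|^2}.$$

A blocked step has $t<1$ and preserves the stated properties. The last step has $t=1$. Summing over the steps proves the lemma. ∎

**2.3. Optimality conditions.** A feasible node is determined by its violators.

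**Lemma 2.** *If $\lambda$ is a feasible node and $V(\lambda)\subseteq K\subseteq Z(\lambda)$, then $\lambda$ is the unique point at which $L_K$ is attained.*

**Proof.** Let $\nu\ge0$ vanish on $K$, with $\nu\ne\lambda$. Strict convexity gives $L(\nu)-L(\lambda)>u^{\mathrm T}(\nu-\lambda)=u^{\mathrm T}\nu\ge0$. ∎

**2.4. Selection of the next node.** The new rule, called the *reshuffling rule*, changes only the choice in step 4.

(a) At the first feasible node, list all $n$ variables in uniformly random order.

(b) In step 4, release the violator which is last in the list.

(c) After a move from $\lambda$ to $\lambda'$, find the first variable in the list which is zero at exactly one of these two nodes. Put the variables after it in a fresh uniformly random order.

The rule needs only signs and solves no additional subproblems. It belongs to the random facet family [9, 10, 11, 13]. The idea of measuring progress by variables which can never return to zero is taken from that work, and appears in simpler form in [4].

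## 3. Complexity

Following Clark, it suffices to count feasible nodes. Let the $i$th node visited have $z_i$ zero components. Steps 1 and 2 solve at most $z_1+1$ subproblems, and the $i$th move solves at most $z_{i+1}-z_i+2$. Therefore

$$N\le z_F+2F-1. \tag{1}$$

Equality holds if no $\lambda^J$ has a zero component outside $J$. If $z_F=0$, then $\lambda^*=\lambda^\emptyset$ and $N=1$.

**3.1. Arbitrary rules.** The first bound is a short extension of Clark's argument.

**Theorem 1.** *If each feasible node visited has at most $k$ violators, then $N\le2B(n,k)$, whatever choices are made in steps 2 and 4.*

**Proof.** Assume $z_F\ge1$. By Lemmas 1 and 2, the first $F-1$ nodes have distinct non-empty sets of violators, and none of these sets is contained in $Z(\lambda^*)$. This excludes $z_F$ singletons, so $F-1\le B(n,k)-z_F$. By (1), $N\le2B(n,k)+1-z_F$. ∎

**3.2. Clark's rules.** Put $c=\max_j\|X_j\|^2$ and

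$$\kappa_k=c\max_{1\le|D|\le k}\big\|\big((X^{\mathrm T}X)^{-1}\big)_{DD}\big\|_2 .$$

Then $1\le\kappa_k\le\min\{k\kappa_1,\kappa_n\}$. Also $\kappa_n=c/\sigma_{\min}(X)^2$, which is at most the condition number of $X^{\mathrm T}X$.

The next proof charges progress to the components of $\lambda^*$ according to their size. This is in the spirit of Zhang's analysis of orthogonal matching pursuit [14].

**Theorem 2.** *Suppose step 4 chooses the most negative $u_a$, and each feasible node visited has at most $k$ violators. If $\lambda^*$ has $s$ positive components, then*

$$F-1\le4\kappa_ks\qquad\text{and}\qquad N\le8\kappa_kn.$$

*In particular, this rule gives $N\le8\kappa_nn$ for every $y$, with no assumption on violators.*

**Proof.** At a non-optimal node $\lambda$ which is visited, put $\Delta=L(\lambda)-L(\lambda^*)$, $U=\max_j(-u_j)$ and $\delta=\lambda^*-\lambda$. On $V=V(\lambda)$ the vectors $\delta$ and $\lambda^*$ agree. Writing $\delta=(X^{\mathrm T}X)^{-1/2}(X^{\mathrm T}X)^{1/2}\delta$ and restricting to $V$ gives

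$$\|X\delta\|^2\ge\frac c{\kappa_k}\sum_{j\in V}(\lambda_j^*)^2 .$$

Expanding $L$ about $\lambda$, we obtain

$$\Delta=-u^{\mathrm T}\lambda^*-\|X\delta\|^2\le Q(U),\qquad Q(U)=\sum_{j}\lambda_j^*\max\Big\{0,\;U-\frac{c\lambda_j^*}{\kappa_k}\Big\}.$$

If $s=0$ this is impossible, so $F=1$. Otherwise $Q$ is continuous, unbounded, and strictly increasing where it is positive. It therefore has an increasing inverse $Q^{-1}$ on $(0,\infty)$.

Let $\Delta'$ be the gap at the next node. Lemma 1 gives $\Delta-\Delta'\ge U^2/(4c)$. Since $U\ge Q^{-1}(t)$ for $0<t\le\Delta$,

$$1\le4c\int_{\Delta'}^{\Delta}\frac{dt}{Q^{-1}(t)^2}.$$

Sum over the moves and substitute $t=Q(U)$:

$$F-1\le4c\sum_{\lambda_j^*>0}\lambda_j^*\int_{c\lambda_j^*/\kappa_k}^\infty\frac{dU}{U^2}=4\kappa_ks .$$

Either $N=1$ or $s\le n-1$. In the second case (1) gives $N\le n-s+1+8\kappa_ks\le8\kappa_kn$. ∎

Linearity can thus be guaranteed from $X$ alone. For example, let $X$ have independent standard normal entries, with $m\ge(1+\eta)n$ for fixed $\eta>0$. Each of the events $\sigma_{\min}(X)\le\sqrt m-\sqrt n-t$ and $\|X_j\|\ge\sqrt m+t$ has probability at most $e^{-t^2/2}$ (see [5]). Taking $t=n^{1/4}$ shows that, with probability tending to one, $N=O_\eta(n)$ simultaneously for all $y$.

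If $X^{\mathrm T}X$ satisfies the hypothesis of [3], its eigenvalues lie between $(1-r)/(1+r)$ and $(1+r)/(1-r)$. Theorem 2 then gives $N\le8n(1+r)^2/(1-r)^2$, which is polynomial rather than exponential in $1/(1-r)$. The result of [3], however, also covers non-symmetric matrices.

**3.3. The reshuffling rule.** The analysis begins with an elementary inequality. For $\rho>0$ put

$$R(\rho)=\min\{n,\;2\rho^{-1},\;4\rho^{-7/6}\}.$$

Splitting the range at $2/n$ and $64$ gives

$$\int_0^\infty R(\rho)\,d\rho\le2+2\ln(32n)+12\le21+2\ln n. \tag{2}$$

**Lemma 3.** *Let $l\le n$, $0\le\theta_i\le1$ and $d_i\ge\rho\theta_i^{3/2}$ for $i=1,\dots,l$. Then*

$$\sum_{i=1}^l e^{-(d_1+\dots+d_i)}\le\sum_{i=1}^l(1-\theta_i)+R(\rho).$$

**Proof.** Put $t_i=1-e^{-(d_1+\dots+d_i)}$ and $t_0=0$. We must bound $\sum(\theta_i-t_i)$, which is clearly at most $n$.

Let $r=1$ or $r=7/6$. Since $e^d-1\ge\max\{d,d^2\}\ge d^r$ for $d\ge0$,

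$$t_i-t_{i-1}=(1-t_i)(e^{d_i}-1)\ge(1-t_i)\rho^r\theta_i^{3r/2}.$$

Whenever $\theta_i>t_i$, it follows that

$$\theta_i-t_i\le\theta_i(1-t_i)\le\rho^{-r}\theta_i^{1-3r/2}(t_i-t_{i-1})\le\rho^{-r}\int_{t_{i-1}}^{t_i}t^{1-3r/2}\,dt .$$

The sum is therefore at most $\rho^{-r}/(2-3r/2)$. ∎

It is convenient to generate the list from real *labels*, taken in increasing order. Call a label *fresh above $f$* if it is $f$ plus an independent exponential variable of mean one. Initially all labels are fresh above $0$.

The *level* of a move is the least label of a variable which is zero at exactly one end of the move. After a move of level $q$, every label exceeding $q$ is replaced by one fresh above $q$. This realizes the reshuffling rule. Because the exponential distribution is memoryless, the replacement preserves the law of a label which is fresh above some $f\le q$.

A *state* $\sigma=(\lambda,K,p,f)$ consists of a feasible node $\lambda$, a set $K\subseteq Z(\lambda)$, a number $p\ge0$, and numbers $f_b\in[0,p]$ for $b\notin K$, with $f_b=p$ whenever $\lambda_b=0$. Start the rule at $\lambda$, giving the members of $K$ labels at most $p$ and each $b\notin K$ a label fresh above $f_b$.

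A variable outside $K$ is *seen* at any node where it is zero. The *run* from $\sigma$ consists of the nodes visited, up to and including the first whose violators all lie in $K$. It is cut short, however, just before any node at which a variable with label at most $p$ is seen. No member of $K$ is released during the run.

Fix a set $\mathcal G$ of feasible nodes, and let $T(\sigma)$ be the expected number of its members in the run. Fix also $0<\alpha\le\frac12$. We shall bound $T$ by a potential built from the following functions. For $0\le f\le q$ define

$$\theta(f,q)=\min\Big\{1,\Big(\frac{(1-\alpha)(q-f)}{\alpha f}\Big)^2\Big\},\qquad d(f,q)=\int_f^q\theta(f,t)\,dt,$$

with $\theta(0,q)=1$, and

$$h(f,q)=\alpha q-(q-f)+(1-\alpha)d(f,q). \tag{3}$$

Write $\rho=\alpha q/3$. Then

$$h(q,q)=\alpha q,\qquad \frac{\partial h}{\partial q}=-(1-\alpha)(1-\theta),\qquad \frac{\alpha f}3\le h\le\alpha f, \tag{4}$$

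$$d\ge\rho\,\theta^{3/2},\qquad\text{and}\qquad h\ge(1-\alpha)\rho\ \text{ if }\theta<1. \tag{5}$$

To check these, put $w=\alpha f/(1-\alpha)$. Then $\int_f^\infty(1-\theta)\,dq=2w/3$, which gives the bounds in (4). If $\theta<1$, then $f>(1-\alpha)q$, so $w>\alpha q$, while $d=w\theta^{3/2}/3$. If $\theta=1$, then $q-f\ge\max\{w,\alpha q\}$, so $d=q-f-2w/3\ge\rho$. This gives (5).

Call $b\notin K$ *live* if $L_{K+b}\le L(\lambda)$, and let $A$ be the set of live variables. Only live variables can be seen. Define

$$W_K(q)=\sum_{\nu\in\mathcal G,\ Z(\nu)\supseteq K}e^{-q|Z(\nu)\setminus K|},$$

$$\Gamma(q)=(1-\alpha)R(\rho)+2\sum_{j=1}^ne^{-j(1-\alpha)\rho},$$

and, for $q\ge p$,

$$\Psi_\sigma(q)=W_K(q)^\alpha\exp\Big(\int_q^\infty\Gamma(t)\,dt+\sum_{b\in A}h(f_b,q)\Big).$$

**Lemma 4.** *Every state $\sigma=(\lambda,K,p,f)$ satisfies $T(\sigma)\le\Psi_\sigma(p)$.*

**Proof.** Use induction on $n-|K|$ and, for fixed $K$, on $L(\lambda)$, which takes finitely many values.

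If $W_K=0$, then $T(\sigma)=0$. If $Z(\lambda)=K$, the run is the single node $\lambda$, and $\Psi_\sigma(p)\ge1$ when $\lambda\in\mathcal G$. We may therefore assume that $W_K>0$ and that some variable is seen at $\lambda$.

*Division of the run.* The *leader* at a node is the variable with the least initial label among those seen so far. Suppose it is $a$, with initial label $q>p$. By induction over the preceding moves, all their levels were at least $q$. Hence labels initially at most $q$ are unchanged, and the others still exceed $q$.

The nodes led by $a$ form an interval of the run. It begins when $a$ is first seen. It ends with the run, or just before a variable of smaller label is seen.

Within this interval, $a$ can be released only at a node whose violators lie in $K+a$. By Lemma 2 that node has value $L_{K+a}$. After the release, no variable $b$ with $L_{K+b}\ge L_{K+a}$ can be seen again, and this includes $a$ itself. The interval thus has a *first piece*, on which $a$ is zero, and possibly a *second piece*, on which $a$ is positive. These pieces partition the run.

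*Distribution of a piece.* Condition on the initial label of $a$ being $q$. This value has density $e^{-(q-f_a)}$. Let $\omega$ be a sequence of moves from $\lambda$, releasing no member of $K$, which ends either where $a$ is first seen or with the first release of $a$. Let $\lambda'$ be its last node, and let $S$ be the set of variables seen along it, including at $\lambda'$.

A piece led by $a$ begins by way of $\omega$ exactly when the rule follows $\omega$ and all members of $S\setminus\{a\}$ have initial labels above $q$. This event depends only on the labels drawn for members of $S$, since the other variables outside $K$ affect neither the choices nor the levels along $\omega$. Its probability, multiplied by the density of $q$, is therefore

$$P_{a,q}(\omega)\exp\Big(-\sum_{b\in S}(q-f_b)\Big). \tag{6}$$

Here $P_{a,q}$ is the law of the run when $a$ has label $q$ and all other labels outside $K$ are fresh above $q$.

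Given this event, the labels of $S\setminus\{a\}$ at $\lambda'$ are fresh above $q$. Indeed, either the last move had level exactly $q$, or $\omega$ contains no move and memorylessness applies. Each label outside $K\cup S$ is still fresh above $f_b$.

Put $f'_b=q$ on $S$ and $f'_b=f_b$ elsewhere. A first piece is then distributed as the run from $\sigma'=(\lambda',K+a,q,f')$. A second piece is distributed as the run from $\sigma'=(\lambda',K,q,f')$; here the label of $a$ is immaterial, since $a$ is not seen again. In both cases the induction hypothesis gives $T(\sigma')\le\Psi_{\sigma'}(q)$.

*Comparison of potentials.* Write $\theta_b,d_b,h_b$ for the values at $(f_b,q)$, and put $d(S)=\sum_{b\in S}d_b$. Let

$$\pi_a=\frac{e^{-q}W_{K+a}(q)}{W_K(q)},\qquad H_a=\sum_{b\in A,\ L_{K+b}\ge L_{K+a}}h_b .$$

For a first piece, the new live set lies in $A\setminus\{a\}$. For a second piece, it lies in $A$ and omits every variable counted in $H_a$. Also $h(f'_b,q)\ge h_b\ge0$ by (4). Applying (3) to each member of $S$ gives

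$$e^{-\sum_{b\in S}(q-f_b)}\,\Psi_{\sigma'}(q)\le\Psi_\sigma(q)\,e^{-(1-\alpha)d(S)}\times\begin{cases}\pi_a^\alpha&\text{for a first piece,}\\ e^{-H_a}&\text{for a second piece.}\end{cases}$$

Until $a$ is seen, its label has no effect. Up to that node, $P_{a,q}$ therefore agrees with the law $P_q$ under which all labels outside $K$ are fresh above $q$. This law does not depend on $a$.

Let $D_a$ be the sum of $d_b$ over the variables first seen no later than $a$. A first piece is followed by at most one second piece with the same leader, and $d(S)\ge D_a$ for both. Summing with the weights (6) now yields

$$T(\sigma)\le\int_p^\infty\Psi_\sigma(q)\,E_q\Big[\sum_{a\text{ seen}}e^{-(1-\alpha)D_a}\big(\pi_a^\alpha+e^{-H_a}\big)\Big]dq. \tag{7}$$

*Estimation of the sum.* Order the seen variables by the time they are first seen, breaking ties arbitrarily. The weighted arithmetic–geometric mean inequality gives

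$$\pi_a^\alpha e^{-(1-\alpha)D_a}\le\alpha\pi_a+(1-\alpha)e^{-D_a}.$$

By (5) and Lemma 3, these terms sum to at most

$$\alpha\sum_{a\notin K}\pi_a+(1-\alpha)\sum_{b\in A}(1-\theta_b)+(1-\alpha)R(\rho).$$

For the terms containing $e^{-H_a}$, divide the seen variables into two classes and use (5). Among those with $\theta_a=1$, the $j$th to be seen has $D_a\ge j\rho$. Among those with $\theta_a<1$, the $j$th in decreasing order of $L_{K+a}$ has $H_a\ge j(1-\alpha)\rho$. Each class contributes at most $\sum_{j=1}^ne^{-j(1-\alpha)\rho}$.

Since $\sum_{a\notin K}\pi_a=-W_K'(q)/W_K(q)$, the sum in (7) is at most

$$-\alpha\frac{W_K'(q)}{W_K(q)}+(1-\alpha)\sum_{b\in A}(1-\theta_b)+\Gamma(q)=-\frac{\Psi_\sigma'(q)}{\Psi_\sigma(q)}.$$

Hence $T(\sigma)\le-\int_p^\infty\Psi_\sigma'(q)\,dq\le\Psi_\sigma(p)$. ∎

The bound for the new rule now follows.

**Theorem 3.** *Use the reshuffling rule in step 4. For every $X$ of rank $n$, every $y$ and every $1\le k\le n$, the expected number of visited feasible nodes having at most $k$ violators is at most $(100n)^{8\sqrt k}$.*

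*Consequently, if the first feasible node and all nodes reachable from it by moves have at most $k$ violators, then*

$$EN\le n+2(100n)^{8\sqrt k}.$$

**Proof.** Let $\mathcal G$ be the set of feasible nodes with at most $k$ violators, and let $M=|\mathcal G|$. By Lemma 2, $M\le1+B(n,k)\le(n+1)^k$.

The algorithm performs the run from the state $\sigma=(\lambda,\emptyset,0,0)$, where $\lambda$ is the first feasible node. By (2),

$$\int_0^\infty\Gamma(q)\,dq\le\frac3\alpha\Big[(1-\alpha)(21+2\ln n)+\frac{2(1+\ln n)}{1-\alpha}\Big].$$

The bracket is convex in $\alpha$, and its values at $0$ and $\frac12$ are at most $23+5\ln n$. With $\Lambda=15\ln(100n)$, Lemma 4 therefore gives

$$T(\sigma)\le\exp(\alpha\ln M+\Lambda/\alpha).$$

If $\ln M\ge4\Lambda$, take $\alpha=\sqrt{\Lambda/\ln M}$ to obtain $T(\sigma)\le\exp(2\sqrt{\Lambda\ln M})$. Otherwise the same inequality follows from $T(\sigma)\le M$.

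Since $\ln M\le k\ln(100n)$ and $2\sqrt{15}<8$, the first assertion is proved. The second follows from (1). ∎

## 4. Worst-case results

This section shows that Theorem 1 is asymptotically exact for Clark's rules. The examples nest one computation inside another, as do the deformed products used for the simplex method [1]. The additional requirement here is to limit the number of violators while using nearly all possible sets of them.

Let $\ell_1,\dots,\ell_n$ be affine functions with integer coefficients, where $\ell_j$ depends only on the variables before the $j$th. For each $J$ define $\xi^J$ recursively by

$$\xi^J_j=0\quad(j\in J),\qquad \xi^J_j=\ell_j(\xi^J)\quad(j\notin J).$$

Call $j$ *wanted* for $J$ if $\ell_j(\xi^J)>0$.

**Lemma 5.** *Given these functions and any ranking of the variables, there are an integer non-singular matrix $X$ and an integer vector $y$ such that, for every $J$:*

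(i) *if $j\notin J$, then $\lambda^J_j$ is positive when $j$ is wanted and negative otherwise;*

(ii) *if $j\in J$, then $\partial_jL(\lambda^J)$ is negative when $j$ is wanted and positive otherwise;*

(iii) *Clark's rules choose the candidate of lowest rank in step 2 and of highest rank in step 4.*

**Proof.** For a small rational $\varepsilon>0$, put $\eta_j=\varepsilon^{n+1-j}$, $\tau=\varepsilon^{n+1}$ and

$$L(\lambda)=\sum_j\tau^{2j}r_j(\lambda)^2,\qquad r_j(\lambda)=\lambda_j-\ell_j(\lambda)+\eta_j .$$

The corresponding matrix is triangular and non-singular. The coefficients of the affine function $\partial_jL/(2\tau^{2j})$ differ from those of $r_j$ by $O(\tau^2)$.

The scaled equations for $\lambda^J$ therefore tend to a unit triangular system as $\varepsilon\to0$. Thus $\lambda^J$ stays bounded, and $r_j(\lambda^J)=O(\tau^2)$ for $j\notin J$. Induction on $j$ gives $\lambda_j^J-\xi_j^J=O(\eta_j)$, and hence $\ell_j(\lambda^J)=\ell_j(\xi^J)+o(\eta_j)$.

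It follows that $\lambda_j^J$ for $j\notin J$, and $-\partial_jL(\lambda^J)/(2\tau^{2j})$ for $j\in J$, are each equal to

$$\ell_j(\xi^J)-\eta_j+o(\eta_j).$$

There are finitely many $J$, so (i) and (ii) hold for small $\varepsilon$.

Now multiply the column of rank $i$ by $C^i$. This divides the corresponding component of every $\lambda^J$ by $C^i$, and multiplies that of its gradient by $C^i$. A large integer $C$ gives (iii). A common multiplier for $X$ and $y$ then clears the denominators. ∎

**Theorem 4.** *Let $k,r,b\ge1$, with $k\le n$ and $n\ge b(r+3)+1$. There is a problem P in $n$ variables, with integer data and $X$ non-singular, on which Clark's rules visit only feasible nodes with at most $k$ violators and*

$$N\ge2\sum_{j=0}^k\binom bjr^j .$$

**Proof.** Begin with $n-1-b(r+3)$ idle variables, each having $\ell=1$. Next place a variable $z$ with $\ell=-1$. Then place $b$ blocks, each consisting of variables $v_1,\dots,v_{r+1},w_0,w_1$ in that order.

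Each block has an *input* $t$, which is an affine function of earlier variables. Write $o=v_1-v_2+\dots\pm v_r$. The functions of the block are

$$\ell_{v_1}=t,\qquad \ell_{v_i}=v_{i-1}\quad(2\le i\le r+1),$$

$$\ell_{w_0}=t-1-o-v_r,\qquad \ell_{w_1}=o-1-v_r .$$

The first block has input $k+kz$, and each block passes $w_0+w_1+v_{r+1}$ to the next. Apply Lemma 5, ranking the variables in their order except that $z$ has the highest rank. Values below refer to $\xi^J$, and a variable is *free* if it is outside $J$.

Two observations will be used. First, releasing a variable does not change the status of any earlier variable, by Lemma 5(i). Second, suppose a block has input $0$ and no variable in it or after it is negative in $\lambda^J$. Then all these variables lie in $J$ and none is wanted, by induction along their order.

In step 2, $z$ is negative while it is free, and it is chosen only when no other variable is negative. The first input is then $0$, so all block variables are already in $J$. The first feasible node thus has every block variable zero and first input $k$. The variable $z$ is never a violator.

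Suppose now that, at some visited node, the last $\beta$ blocks are entirely zero and the first of them has integer input $t\ge0$. Consider the nodes from this one up to the first with no violator in these blocks. We claim that each has at most $t$ violators in these blocks, and that their number is at least

$$G(\beta,t)=\sum_{j=0}^t\binom\beta jr^j .$$

The claim is clear if $\beta=0$ or $t=0$. Otherwise use induction on $\beta$. Say that the first of the blocks is at *stage $i$* when $v_1,\dots,v_i$ are free and all later variables are zero. The free $v$'s then equal $t$. The process starts at stage $0$.

At a stage $i<r$, the variable $v_{i+1}$ is a violator. The function of $w_{i\bmod2}$ equals $t-1$, and that of the other $w$ equals $-1$.

If $t\ge2$, there are exactly two violators in these blocks, and the later one, $w_{i\bmod2}$, is released. The next block now has input $t-1$. By induction, at least $G(\beta-1,t-1)$ nodes follow, each with at most $1+(t-1)$ violators in the $\beta$ blocks. If $t=1$, the stage itself is one node with one violator, and $G(\beta-1,0)=1$.

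In either case $v_{i+1}$ is released next. The variable $w_{i\bmod2}$ is then not wanted, so it is zero at the end of the move. The other $w$ stays zero. The next input is $0$, and the second observation shows that stage $i+1$ has been reached.

At stage $r$, neither $w$ is wanted, and $v_{r+1}$ is the only violator in these blocks. Once it is released, this block has no violator and the next has input $t$. At least $G(\beta-1,t)$ further nodes follow, each with at most $t$ violators in these blocks. The identity

$$rG(\beta-1,t-1)+G(\beta-1,t)=G(\beta,t)$$

proves the claim.

Thus $F\ge G(b,k)$. By Lemma 5(i), equality holds in (1). Since $z_F\ge1$, we have $N\ge2F$. ∎

**Corollary.** *Let $N(n,k)$ be the largest $N$ for Clark's rules, over problems of rank $n$ in which each feasible node visited has at most $k$ violators. For fixed $k$,*

$$N(n,k)=(2+o(1))\binom nk\qquad(n\to\infty).$$

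*For all $n\ge5$ and $1\le k\le n$,*

$$2\sum_{j=0}^k\binom{\lfloor(n-1)/4\rfloor}{j}\le N(n,k)\le2B(n,k).$$

**Proof.** Combine Theorems 1 and 4, taking $b=\lfloor(n-1)/(r+3)\rfloor$. Use $r=\lceil\sqrt n\,\rceil$ for the first assertion and $r=1$ for the second. ∎

## 5. Extension to other problems

Clark observed that his algorithm applies to other strictly convex objectives. Theorems 1 and 3 remain true whenever $L$ is differentiable and strictly convex on $R^n$, with bounded level sets. Their proofs use only the count (1), Lemma 2, the inclusion in Lemma 1, and the strict decrease of $L$ in a move.

Only the last of these needs checking. The first subproblem of a move has $L(\lambda^J)<L(\lambda)$, so convexity gives $u_a\lambda_a^J<0$. Hence $\lambda_a^J>0$, and the first advance of $\mu$ has positive length and lowers $L$. Later advances cannot raise it.

For the least squares objective, the bounds on feasible nodes in Theorems 2 and 3 do not depend on how the first such node was found. They therefore also hold when the algorithm starts at step 3 from any feasible node. This includes the start $\lambda=0$ used by Lawson and Hanson.

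## 6. Conclusion

The bound $2n$ is the first case of the bound $2B(n,k)$, which Clark's rules attain asymptotically for each fixed $k$. Two violators are therefore enough to make these rules quadratic. They remain linear, for any number of violators, when the condition number of the data is bounded.

When every reachable feasible node has at most $k$ violators, the reshuffling rule replaces the exponent $k$ by $8\sqrt k$ in expectation. The constants have not been optimized, and as they stand this improves on Theorem 1 only for $k>64$ and large $n$. Whether some rule for step 4 is linear for $k=2$ is not settled here.
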